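# When Are Maximum Margin Bayesian Networks Within a Constant Factor of the Bayes Error?

Claude

*Autonomous unpublished manuscript*

## Abstract

A maximum margin Bayesian network (MMBN) can miss the Bayes classifier even if its graph represents the true distribution. We ask for which graphs the loss is limited to a constant factor, whatever the sizes of the state spaces. We answer this for all augmented naive Bayes graphs and any number of classes. The worst-case ratio of the optimal normalized hinge risk to the Bayes error takes only three values. It is 1 for fully connected graphs. It is $e=2.718\ldots$ for two classes and features that form two conditionally independent views. It is infinite in all other cases. In the two-view case, the asymptotic classification error is at most $2e-1$ times the Bayes error, and at most $e$ times the Bayes error for almost every true distribution. In the infinite cases, every approximate maximizer of the margin objective can be worse than the Bayes classifier by an arbitrarily large factor.

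## 1 INTRODUCTION

MMBNs are Bayesian network (BN) classifiers whose conditional probabilities are trained with a hinge loss (Guo et al., 2005; Pernkopf et al., 2012). Tschiatschek and Pernkopf (2013) proved that two-class MMBNs on fully connected graphs are Bayes consistent. They also reported that consistency can fail for naive Bayes (NB) even when the model is correct, and they left the size of this failure open.

Inconsistency does not tell us whether a method is safe to use. A classifier whose error is at most a few times the Bayes error still solves every easy problem well. We therefore ask: *on which graphs does a correct model guarantee that an MMBN comes within a constant factor of the Bayes error?* General results on hinge losses suggest that there are none besides the fully connected graphs (Section 3.2). We find that there is exactly one further family.

For graphs in which the class is a parent of every feature, we prove the following.

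1. Suppose there are two classes, and the features form two views that are independent given the class and some shared features. Then the optimal hinge risk is at most $e$ times the Bayes error, and $e$ is best possible. The asymptotic classification error is within the factor $2e-1$ always and within $e$ almost always. No factor below 2 is possible for the error.
2. In every other case, unless the graph is fully connected, no constant factor exists. Examples are NB with three features, tree-augmented NB with four features, and NB with two features and three classes.
3. The same cases have a bounded error ratio if the hinge is replaced by any convex loss that vanishes beyond the margin and grows at most exponentially.

Section 2 fixes notation. Section 3 rewrites the margin objective and reviews earlier guarantees. Section 4 contains the theorems, and Section 5 gives extremal examples. Sections 6 and 7 discuss consequences and open points. The longer proofs are in the appendices.

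## 2 BACKGROUND

The class $C$ takes values in $\{1,\dots,k\}$, where $k\ge2$. Each of the features $\mathbf X=(X_1,\dots,X_L)$ has finitely many states, and at least two. We write $\mathcal B(\mathcal G)$ for the BNs on the graph $\mathcal G$ with strictly positive conditional probabilities. Throughout, the true distribution $\mathrm P^*$ is *represented by* $\mathcal G$, meaning that $\mathrm P^*=\mathrm P^{\mathcal B}$ for some $\mathcal B\in\mathcal B(\mathcal G)$.

A network predicts a most probable class and breaks ties uniformly at random. Its error under $\mathrm P^*$ is $\mathrm{Err}(\mathcal B)$. The Bayes error is
$$R(\mathrm P^*)=\sum_{\mathbf x}\min_c\sum_{c'\ne c}\mathrm P^*(c',\mathbf x).$$
Errors and risks are homogeneous in $\mathrm P^*$. When only ratios matter, we therefore use unnormalized weights. We write $t_+=\max(t,0)$.

All our graphs are *augmented NB graphs*: $C$ is a parent of every feature, and the edges among the features are arbitrary (Friedman et al., 1997). An *immorality* is a pair of nonadjacent features with a common child. For these graphs, absence of immoralities is the renormalization condition of Wettig et al. (2003). We use the following standard fact (Lauritzen, 1996, Chapter 3).

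**Fact 1** (Factorization). *Let $\mathcal G$ have no immorality. A positive distribution is represented by $\mathcal G$ if and only if it is a product of factors, each depending only on $C$ and a set of pairwise adjacent features.*

**Definition 1** (Two-View Graph). *A two-view graph has no immorality, and its features can be partitioned into sets $A\neq\emptyset$, $B\neq\emptyset$ and $S$ such that two features are nonadjacent exactly when one is in $A$ and the other is in $B$.*

Such a graph asserts only that $\mathbf X_A$ and $\mathbf X_B$ are independent given $(C,\mathbf X_S)$. The three sets may be arbitrarily large. For $S=\emptyset$, this is the independence assumption used in co-training (Blum and Mitchell, 1998). NB with two features and tree-augmented NB with three features are two-view graphs.

## 3 MAXIMUM MARGIN BAYESIAN NETWORKS

### 3.1 The Margin Objective as a Risk

Given $\gamma>0$, define the scores and margins of a network by
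$$s_c(\mathbf x)=\gamma^{-1}\log \mathrm P^{\mathcal B}(c,\mathbf x),\qquad m(c,\mathbf x)=s_c(\mathbf x)-\max_{c'\ne c}s_{c'}(\mathbf x).$$
The objective of Pernkopf et al. (2012) under a distribution $\mathrm P$ is $\sum\mathrm P\min(\gamma,\gamma m)=\gamma(1-2J_{\mathrm P}(\mathcal B))$, where
$$J_{\mathrm P}(\mathcal B)=\frac12\sum_{c,\mathbf x}\mathrm P(c,\mathbf x)\,\bigl(1-m(c,\mathbf x)\bigr)_+ . \tag{1}$$
This is the hinge risk of Crammer and Singer (2001), scaled to equal the error when all margins are $\pm1$.

An MMBN minimizes $J_{\mathrm P^{\mathcal T}}$ over $\mathcal B(\mathcal G)$, where $\mathrm P^{\mathcal T}$ is the empirical distribution of $N$ i.i.d. samples. Our results hold uniformly in $\gamma$. Thus $\gamma$ may be chosen from the data, as in Guo et al. (2005).

A mistake requires $m\le0$, so $\mathrm{Err}\le2J_{\mathrm P^*}$. For two classes, put $h=(1+s_1-s_2)/2$. The network predicts class 1 where $h>1/2$, and
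$$J_{\mathrm P}(h)=\sum_{\mathbf x}\Bigl[\mathrm P(1,\mathbf x)(1-h(\mathbf x))_++\mathrm P(2,\mathbf x)\,h(\mathbf x)_+\Bigr]. \tag{2}$$
Each summand is at least the smaller of the two weights. It is at least their average wherever the less probable class can be predicted. This gives the known inequality (Zhang, 2004)
$$\mathrm{Err}\le 2J_{\mathrm P^*}-R(\mathrm P^*). \tag{3}$$

**Definition 2** (Hinge Ratio). *The hinge ratio of $\mathcal G$ with $k$ classes is*
$$\kappa(\mathcal G,k)=\sup\ \frac{\inf_{\mathcal B\in\mathcal B(\mathcal G)}J_{\mathrm P^*}(\mathcal B)}{R(\mathrm P^*)},$$
*where the supremum is over all feature state spaces and all $\mathrm P^*$ represented by $\mathcal G$.*

We also consider other losses. A *margin loss* is a convex function $\phi:\mathbb R\to[0,\infty)$ with $\phi(t)=0$ exactly for $t\ge1$. It is necessarily nonincreasing. Its risk is $J^\phi_{\mathrm P}=\sum\mathrm P\,\phi(m)$. Squared and smoothed hinges are examples.

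### 3.2 Earlier Guarantees

Calibration theory covers the case in which all score functions are available (Zhang, 2004; Bartlett et al., 2006; Liu, 2007). In our setting this is the fully connected graph. The bounds of Awasthi et al. (2022) apply to restricted classes, but they contain a minimizability gap that must be controlled separately.

For linear classifiers, a small optimal error gives no guarantee for minimizers of convex losses (Long and Servedio, 2010; Ben-David et al., 2012). Ben-David et al. obtain a factor proportional to the inverse margin and show that this is necessary. Frei et al. (2021) obtain roughly the square root of the optimal error for isotropic log-concave inputs. With adversarial labels, convex losses give no constant factor even for Gaussian inputs (Diakonikolas et al., 2020).

These upper bounds give no constant factor for a restricted graph, and the lower bounds do not require the data to follow the graph. Our upper bound needs no assumption on margins, norms or state spaces. Our lower bound holds under a correct model.

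## 4 THEORETICAL RESULTS

### 4.1 Two-View Graphs Lose at Most a Factor $e$

We work on a grid with rows $i\in\{1,\dots,n\}$ and columns $j\in\{1,\dots,n'\}$. A function on the grid is *additive* if it has the form $u_i-v_j$. A *staircase* is a set $\{(i,j):j\le b_i\}$ with $0\le b_1\le\dots\le b_n\le n'$. An *upper rectangle* is a set $\{i\ge a,\ j\le b\}$, and a *lower rectangle* is a set $\{i\le a,\ j\ge b\}$. For a finite family $\mathcal U$ of rectangles, with repetitions allowed, $\nu_{\mathcal U}(i,j)$ counts the members that contain $(i,j)$.

The idea is to cover the two Bayes decision regions separately by rectangles of small mass, and then to merge the two covers into one additive function.

**Lemma 1** (Covering). *Let $Q(i,j)=q_iq'_j$ be positive, let $E$ be a staircase, and let $\rho>1$. There is a family $\mathcal U$ of upper rectangles that covers $E$ and satisfies*
$$\sum_{i,j}Q\,\nu_{\mathcal U}\le\frac{\rho}{\log\rho}\,Q(E),\qquad Q(\nu_{\mathcal U}\ge d)\le\frac{\rho^{2-d}}{\log\rho}\,Q(E)\quad(d=1,2,\dots).$$

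Appendix A proves this by randomized geometric rounding. That device is familiar from online bidding, where it also produces the constant $e$ (Chrobak et al., 2008). Closely related discretizations underlie $K$-divisibility in interpolation theory (Cwikel, 1984).

**Lemma 2** (Merging). *Suppose a family $\mathcal U$ of upper rectangles and a family $\mathcal V$ of lower rectangles together cover the grid. Then some additive function $h$ satisfies $1-\nu_{\mathcal V}\le h\le\nu_{\mathcal U}$.*

This is an instance of the discrete separation theorem of Frank (1982). Appendix B gives a direct proof.

**Theorem 1.** *Let $k=2$, let $\mathcal G$ be a two-view graph, and let $\mathrm P^*$ be represented by $\mathcal G$. Let $\mathcal B_N$ be any MMBN learned from $N$ samples.*

*(a) We have $\min_{\mathcal B\in\mathcal B(\mathcal G)}J_{\mathrm P^*}(\mathcal B)\le e\,R(\mathrm P^*)$.*

*(b) Almost surely, $\mathcal B_N$ exists for all large $N$ and $\limsup_N\mathrm{Err}(\mathcal B_N)\le(2e-1)R(\mathrm P^*)$.*

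*(c) For Lebesgue-almost every choice of the conditional probabilities of $\mathrm P^*$, the constant in (b) can be replaced by $e$.*

*Proof.* By Fact 1, the functions $h$ realized by $\mathcal B(\mathcal G)$ form the linear space of all functions
$$h=u(\mathbf x_A,\mathbf x_S)-v(\mathbf x_B,\mathbf x_S).$$
For positive $\mathrm P$, the risk (2) is continuous and coercive on this space, so its minimum is attained.

(a) The problem separates over the values of $\mathbf x_S$, so fix one of them. Take the values of $\mathbf x_A$ as rows and those of $\mathbf x_B$ as columns. Classes 1 and 2 then have weights $P(i,j)=p_ip'_j$ and $Q(i,j)=q_iq'_j$.

Order the rows so that $p_i/q_i$ is nondecreasing, and the columns so that $p'_j/q'_j$ is nonincreasing. Then $E=\{P\ge Q\}$ is a staircase, and its complement is a staircase for the reversed orders.

Apply Lemma 1 with $\rho=e$ to $(Q,E)$ and, with reversed orders, to $(P,E^c)$. This gives upper rectangles $\mathcal U$ covering $E$ and lower rectangles $\mathcal V$ covering $E^c$. The function from Lemma 2 satisfies $h_+\le\nu_{\mathcal U}$ and $(1-h)_+\le\nu_{\mathcal V}$. Hence
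$$\sum\bigl[P(1-h)_++Qh_+\bigr]\le eP(E^c)+eQ(E)=e\sum\min(P,Q).$$
Summing over $\mathbf x_S$ proves (a).

(b) Almost surely, $\mathrm P^{\mathcal T}/\mathrm P^*\to1$ at each of the finitely many pairs $(c,\mathbf x)$. Thus $\mathrm P^{\mathcal T}$ is eventually positive, and $J_{\mathrm P^{\mathcal T}}/J_{\mathrm P^*}\to1$ uniformly over networks. It follows that $J_{\mathrm P^*}(\mathcal B_N)\to\min J_{\mathrm P^*}$. Now combine (a) with (3).

(c) For $h=u-v$ and $\omega$ uniform on $[0,1)$, put $h_\omega=\lfloor u+\omega\rfloor-\lfloor v+\omega\rfloor$. Pointwise, $h_\omega\in\{\lfloor h\rfloor,\lceil h\rceil\}$ and $\mathbb Eh_\omega=h$. The summands of (2) are affine between consecutive integers, so $J_{\mathrm P^*}(h)=\mathbb EJ_{\mathrm P^*}(h_\omega)$. Every minimizer is therefore an average of integer-valued minimizers.

For $h\ne h'$, the difference $J_{\mathrm P}(h)-J_{\mathrm P}(h')$ is a polynomial in the free conditional probabilities of $\mathrm P$. It is nonzero at a suitable point mass, so it vanishes only on a null set. There are countably many integer-valued functions. Hence, for almost every $\mathrm P^*$, the minimizer $h^*$ is unique and integer-valued.

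By coercivity and the proof of (b), the learned functions converge to $h^*$. Since $h^*$ never equals $1/2$, they eventually induce the same classifier as $h^*$. Each mistake of an integer-valued function has loss at least 1 in (2). Thus $\mathrm{Err}(h^*)\le J_{\mathrm P^*}(h^*)\le eR(\mathrm P^*)$. □

### 4.2 The Remaining Graphs Admit No Constant Factor

**Lemma 3** (Obstructions). *Suppose $\mathcal G$ has no immorality and is neither fully connected nor a two-view graph. Then it has three pairwise nonadjacent features, or four features that induce a path in the undirected skeleton.*

The proof is in Appendix C.

**Theorem 2.** *Suppose $\mathcal G$ is not fully connected. If $k=2$, suppose also that it is not a two-view graph. For every margin loss $\phi$ and every $M\ge1$, there are state spaces and a distribution $\mathrm P^*$ represented by $\mathcal G$ such that, for all $\gamma>0$ and all $\mathcal B\in\mathcal B(\mathcal G)$,*
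$$J^\phi_{\mathrm P^*}(\mathcal B)\le M\inf_{\mathcal B'\in\mathcal B(\mathcal G)}J^\phi_{\mathrm P^*}(\mathcal B')\quad\Longrightarrow\quad\mathrm{Err}(\mathcal B)\ge M\,R(\mathrm P^*).$$

The proof, in Appendix D, uses one table on two features. Classifying the table well forces the scores to span a wide range, while a few noisy cells penalize that range. This conflict also drives the examples of Long and Servedio (2010) and Ben-David et al. (2012).

The difficulty is to create the conflict under a correct model. The product structure forces the table to contain a block in which both classes have large weight, so the Bayes error is large, as Theorem 1 requires. An immorality or either obstruction of Lemma 3 lets us remove that block. A third class lets us penalize the range without creating it.

Almost surely, $\mathrm P^{\mathcal T}/\mathrm P^*$ eventually lies in $[1/2,2]$. The conclusion of Theorem 2 then applies to every network whose training risk is at most $M/4$ times the infimum.

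### 4.3 The Classification

**Theorem 3.** *For every augmented NB graph and every $k\ge2$,*
$$\kappa(\mathcal G,k)=\begin{cases}1&\text{if }\mathcal G\text{ is fully connected},\\ e&\text{if }k=2\text{ and }\mathcal G\text{ is a two-view graph},\\ \infty&\text{otherwise.}\end{cases}$$

*Proof.* A fully connected graph realizes all scores, up to a common constant. Giving a Bayes class score 1 and all other classes score 0 yields $J_{\mathrm P^*}=R(\mathrm P^*)$, so $\kappa\le1$.

For the reverse inequality, let class 1 have true posterior at least $1/2$ everywhere. Suppose the top-scoring class at $\mathbf x$ has true posterior $p$ and leads by $\delta\ge0$. The conditional risk is then at least
$$\tfrac12\bigl[p(1-\delta)_++(1-p)(1+\delta)\bigr]\ge\min(\tfrac12,1-p)\ge1-\mathrm P^*(1\mid\mathbf x).$$

In the second case, Theorem 1(a) gives $\kappa\le e$, and Section 5.1 gives $\kappa\ge e$.

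In the third case, apply Theorem 2 to the hinge with $M\ge2$. Take a network whose risk is at most twice the infimum, which is positive. Since $\mathrm{Err}\le2J_{\mathrm P^*}$, we obtain $\kappa\ge M/4$, and $M$ is arbitrary. □

**Corollary 1.** *Let $\phi$ be a margin loss such that $\phi(-t)$ grows at most exponentially in $t$. Consider all state spaces, all represented $\mathrm P^*$, and all networks whose risk $J^\phi_{\mathrm P^*}$ is at most twice the infimum. The ratios $\mathrm{Err}(\mathcal B)/R(\mathrm P^*)$ are bounded if and only if $\kappa(\mathcal G,k)<\infty$.*

*Proof.* Necessity follows from Theorem 2. For sufficiency, note that $\mathrm{Err}\le J^\phi_{\mathrm P^*}/\phi(0)$, so it is enough to bound the infimum. On a fully connected graph, the scores used above have risk $\phi(-1)R(\mathrm P^*)$.

On a two-view graph, repeat the proof of Theorem 1(a) with a general $\rho$. The margins of classes 1 and 2 are at least $1-2\nu_{\mathcal V}$ and $1-2\nu_{\mathcal U}$, respectively. The tail bound in Lemma 1 gives
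$$\inf J^\phi_{\mathrm P^*}\le R(\mathrm P^*)\sum_{d\ge1}\frac{\rho^{2-d}}{\log\rho}\,\phi(1-2d).$$
The series converges when $\rho$ is large enough. □

## 5 EXTREMAL EXAMPLES

Both examples use NB with two features and two classes. They extend to any two-view graph: place one feature in $A$ and the other in $B$, and make all remaining features independent and uniform. The risk is then an average of risks of additive functions, one for each value of the remaining features.

### 5.1 The Constant $e$ Is Best Possible

Fix $\rho>1$. Define positive weights $q_i$ and $q'_j$ on $\{1,\dots,n\}$ by
$$\sum_{i\ge a}q_i=\rho^{-a},\qquad\sum_{j\le b}q'_j=\rho^{b}\qquad(1\le a,b\le n). \tag{4}$$
Give class 1 the weights $\lambda^{2(i-j)+1}$ and class 2 the weights $q_iq'_j$. As $\lambda\to\infty$, the unnormalized Bayes error tends to
$$\sum_{i\ge j}q_iq'_j=1+(n-1)(1-1/\rho)\le\min(n,\ 1+n\log\rho). \tag{5}$$

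The function $h\equiv1$ has risk $\rho^{n-1}$. A minimizer therefore satisfies $h\ge1-\rho^{n-1}/\lambda$ on $\{i\ge j\}$. After rescaling by a factor that tends to 1, it suffices to bound the class 2 loss of additive functions with $h\ge1$ on $\{i\ge j\}$.

Write $h=1+u_i-v_j$ and put $w_i=\max_{j\le i}v_j$. Then $w$ is nondecreasing and $u_i\ge w_i\ge v_i$. Consequently,
$$h(i,j)_+\ge\int\mathbf 1\{w_j\le t<w_i+1\}\,dt .$$
The set $D_t=\{i:t-1<w_i\le t\}$ is an interval of indices, and $\int|D_t|\,dt=n$. If $D_t=\{a,\dots,b\}$ is nonempty, the integrand equals 1 on $\{i\ge a,\ j\le b\}$. By (4), this rectangle has class 2 weight $\rho^{|D_t|-1}$. The inequality $e^z\ge ez$ now gives
$$\sum_{i,j}q_iq'_j\,h(i,j)_+\ge\frac{e\log\rho}{\rho}\int|D_t|\,dt=\frac{e\,n\log\rho}{\rho}.$$
Divide by (5), let $n\to\infty$, and then let $\rho\downarrow1$. The resulting lower bound tends to $e$.

### 5.2 A Unique Optimum with Nearly Twice the Bayes Error

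On the $n\times n$ grid with $n\ge3$, give class 2 weight 1 in every cell. Give class 1 the weights $\lambda^{2(i-j)+3}$, where $\lambda>n$.

Let $\pi$ put weight $n/2$ on each of the cells $(i,i)$, $(i,i+1)$ and $(n,1)$. Then $\pi$ lies strictly below the class 1 weights. It has the same row and column sums as the class 2 weights. For every additive $h$, therefore,
$$J(h)\ge\sum\pi(1-h)+\sum h=n^2=J(1).$$
Equality requires $h=1$ on the support of $\pi$. This support connects all rows and columns, so $h\equiv1$ is the unique minimizer.

Its error is $n^2$, while the Bayes error tends to $n^2-(n-1)(n-2)/2$ as $\lambda\to\infty$. The ratio thus approaches 2. Since $J$ is convex and piecewise linear, it grows at least linearly away from its unique minimizer. The minimizer is therefore unchanged by small perturbations of the weights. Hence the constant in Theorem 1(c) cannot be lowered below 2.

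This confirms the inconsistency of maximum margin NB reported by Tschiatschek and Pernkopf (2013). We do not rely on their Table 1, because the two networks listed there as maximizers have objective $0.05$, whereas log-odds of $\pm1$ determined by $X_2$ alone attain $0.10$.

## 6 DISCUSSION

Tschiatschek and Pernkopf (2013) suggest two repairs: selecting among the maximizers by a second criterion, and modifying the objective. Theorem 2 limits both. In the unbounded cases, no selection among nearly optimal networks restores even a constant factor. Neither does any convex reshaping of the hinge that keeps its flat part. The theorem does not apply to nonconvex losses, or to conditional likelihood, whose loss never vanishes.

On two-view graphs with $k\ge3$, the failure comes from training all classes jointly. One can instead train a two-class MMBN for each pair of classes, and predict a class that wins all its comparisons whenever there is one. A mistake requires the true class to lose some comparison. By Theorem 1(b), the asymptotic error is at most
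$$(2e-1)\sum_{\mathbf x}\sum_{c<c'}\min\bigl(\mathrm P^*(c,\mathbf x),\mathrm P^*(c',\mathbf x)\bigr)\le(2e-1)\,\frac k2\,R(\mathrm P^*).$$
Here we used $\sum_{c\ge2}(c-1)p_c\le\frac k2\sum_{c\ge2}p_c$ for $p_1\ge\dots\ge p_k$. Pairwise training thus has a guarantee that joint training lacks.

The distributions in Theorem 2 have two features with very many states, and their Bayes errors are very small. The theorem rules out uniform multiplicative guarantees. It does not predict large absolute errors on typical data.

## 7 CONCLUSION

We determined the augmented NB graphs on which maximum margin learning, under a correct model, stays within a constant factor of the Bayes error. Apart from fully connected graphs, they are exactly the two-view graphs with two classes, where the hinge ratio is $e$.

We have not determined the best constant for the classification error on two-view graphs. It lies in $[2,e]$ if a null set of distributions is excluded, and in $[2,2e-1]$ otherwise. Graphs in which some features are not children of the class also remain to be classified.

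## A PROOF OF LEMMA 1

Put $\alpha_i=\sum_{i'\ge i}q_{i'}$ and $\alpha_{n+1}=0$. For $t>0$, let $K(t)$ be the set of columns that meet $E$ in some row with $\alpha_i>t$. Put $f(t)=\sum_{j\in K(t)}q'_j$. For $\alpha_{i+1}\le t<\alpha_i$ we have $K(t)=\{j\le b_i\}$, and $K(t)$ is empty for $t\ge\alpha_1$. Hence $\int_0^\infty f=Q(E)$.

For $\omega\in[0,1)$ and $l\in\mathbb Z$, define
$$t_l=\rho^{l+\omega},\qquad U_l=\{i:\alpha_i\le\rho t_l\}\times K(t_l).$$
Finitely many of these sets are nonempty. Those are upper rectangles, and they form $\mathcal U$. Every row $i$ satisfies $t_l<\alpha_i\le\rho t_l$ for some $l$, and then $U_l$ contains the part of $E$ in row $i$. So $\mathcal U$ covers $E$.

The rows with $\alpha_i\le x$ have total $q$-weight at most $x$. Therefore
$$\sum Q\,\nu_{\mathcal U}\le\Sigma(\omega):=\sum_l\rho\,t_lf(t_l).$$
Suppose a cell lies in at least $d$ rectangles, and let $l$ be the largest of their indices. Its column is in $K(t_l)$, and its row satisfies $\alpha_i\le\rho t_{l-d+1}$. Summing over $l$ gives $Q(\nu_{\mathcal U}\ge d)\le\rho^{1-d}\Sigma(\omega)$.

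Finally,
$$\int_0^1\Sigma(\omega)\,d\omega=\rho\int_{\mathbb R}\rho^zf(\rho^z)\,dz=\frac{\rho}{\log\rho}\,Q(E).$$
Choose an $\omega$ at which $\Sigma$ is at most its mean. □

## B PROOF OF LEMMA 2

We must solve the difference constraints
$$u_i-v_j\le\nu_{\mathcal U}(i,j),\qquad v_j-u_i\le\nu_{\mathcal V}(i,j)-1.$$
Such a system is solvable if its constraint graph has no negative cycle. A simple cycle visits $r$ rows and $r$ columns. Its length is
$$\sum_{(i,j)\in\sigma}\nu_{\mathcal U}(i,j)+\sum_{(i,j)\in\tau}\nu_{\mathcal V}(i,j)-r,$$
where $\sigma$ and $\tau$ are perfect matchings between these rows and columns.

Consider a rectangle that contains $x$ of these rows and $y$ of these columns. Every perfect matching has at least $(x+y-r)_+$ pairs in it. Let $\sigma_0$ match rows and columns in increasing order. This matching attains the bound for every upper and every lower rectangle, because each of them takes an initial segment of one list and a final segment of the other.

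The cycle therefore has length at least $\sum_{\sigma_0}(\nu_{\mathcal U}+\nu_{\mathcal V}-1)$. This is nonnegative because the rectangles cover the grid. □

## C PROOF OF LEMMA 3

The skeleton on the features has no induced four-cycle, since the last vertex of such a cycle in a topological order would create an immorality. Suppose neither obstruction occurs. Then the complement $H$ of this skeleton has no triangle, no induced path on four vertices, and no induced pair of disjoint edges.

Since $\mathcal G$ is not fully connected, $H$ has an edge $ab$. Let $A$ be the $H$-neighbors of $b$, let $B$ be the $H$-neighbors of $a$, and let $S$ be the remaining features. As $H$ has no triangle, $A$ and $B$ are disjoint and neither contains an edge of $H$.

Any $a'\in A\setminus\{a\}$ and $b'\in B\setminus\{b\}$ are joined in $H$, since otherwise $a',b,a,b'$ would be an induced path. An edge inside $S$ would form an induced pair of disjoint edges with $ab$. An edge from $s\in S$ to $a'\in A$ would give the induced path $s,a',b,a$, and the same argument applies to $B$.

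Thus the edges of $H$ are exactly the pairs between $A$ and $B$. So $\mathcal G$ is a two-view graph, a contradiction. □

## D PROOF OF THEOREM 2

We may assume that $M$ is an integer. Set
$$\eta=2^{-L},\qquad\rho=b=1024M/\eta,\qquad F=\rho^b,\qquad n=bF,\qquad\Phi=\phi(-2F-2).$$
Convexity and $\phi(1)=0$ give
$$\phi(t)\le\Phi\,\frac{(1-t)_+}{2F+3}\quad(t\ge-2F-2),\qquad\phi(t)\ge\Phi\,\frac{1-t}{2F+3}\quad(t\le-2F-2). \tag{6}$$

We construct positive weights $W_\lambda(c,\mathbf x)$, each proportional to a distribution represented by $\mathcal G$. As $\lambda\to\infty$, they converge to limits $W(c,\mathbf x)\in[0,\infty]$. Call a pair $(c,\mathbf x)$ *hard* if its limit weight is infinite, and use the convention $\infty\cdot0=0$. The construction will have three properties.

**(P1)** $R(W)\le n+4F$.

**(P2)** For each $\gamma$ there is a network $\mathcal B_0$, with margins that do not depend on $\gamma$, that has margin at least 1 on all hard pairs and satisfies $J^\phi_W(\mathcal B_0)\le5F\Phi$.

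**(P3)** For every network with margin at least $1/2$ on all hard pairs, there are numbers $u_0,\dots,u_n$ and $v_1,\dots,v_n$ such that:

- (i) $u_0\le v_1$, and $u_i\ge v_j+1/2$ for $1\le j\le i\le n$;
- (ii) each $i\in\{1,\dots,n-1\}$ with $u_i>v_{i+1}$ yields a distinct pair with negative margin and finite limit weight at least $\eta\rho/4$;
- (iii) some pair with finite limit weight at least $\eta F$ has margin at most $-(u_n-u_0)/2$.

### D.1 The Properties Imply the Theorem

Fix $\lambda$ so large that

- $R(W_\lambda)\le6n$ and $J^\phi_{W_\lambda}(\mathcal B_0)\le6F\Phi$;
- $W_\lambda\ge W/2$ on all pairs that are not hard;
- $W_\lambda\,\phi(1/2)>6MF\Phi$ on all hard pairs.

Let $\mathrm P^*$ be proportional to $W_\lambda$. A network satisfying the hypothesis of the theorem has $J^\phi_{W_\lambda}\le6MF\Phi$, so (P3) applies to it. Call $i\in\{1,\dots,n-1\}$ *bad* if $u_i>v_{i+1}$, and *good* otherwise.

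Suppose fewer than $n/4$ indices are bad. Then at least $n/2$ are good. If $i$ is good and $i'>i$, property (i) gives $u_{i'}\ge v_{i+1}+1/2\ge u_i+1/2$. Also $u_i\ge v_1\ge u_0$ for all $i\ge1$. Chaining through the good indices gives $u_n-u_0\ge n/4$.

By (iii) and (6), the risk is then at least
$$\frac{\eta F}{2}\,\phi(-n/8)\ge\frac{\eta F}{2}\cdot\frac{b\,\Phi}{40}>6MF\Phi,$$
a contradiction. So at least $n/4$ indices are bad. By (ii), the unnormalized error is at least
$$\frac n4\cdot\frac{\eta\rho}{8}=32Mn\ge M\,R(W_\lambda).$$

### D.2 The Common Table

In each case below we select two nonadjacent features and rename them $X_1$ and $X_2$. The states of $X_1$ are the rows $0,1,\dots,n,*$. The states of $X_2$ are the columns $1,\dots,n,+,-$.

With $q,q'$ from (4), let $T_c(i,j)$ be the product of the following row and column factors.

| Class | Row $0$ | Row $i\in\{1,\dots,n\}$ | Row $*$ | Column $j\in\{1,\dots,n\}$ | Column $+$ | Column $-$ |
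|---|---|---|---|---|---|---|
| 1 | $1$ | $\lambda^{2i}$ | $F\lambda^{2n+1}$ | $\lambda^{1-2j}$ | $\lambda$ | $\lambda^{-2n-1}$ |
| 2 | $\lambda$ | $q_i$ | $F\lambda^{2}$ | $q'_j$ | $\lambda^{-2}$ | $\lambda$ |

The limits of $(T_1,T_2)$ are as follows.

| | Column $j\in\{1,\dots,n\}$ | Column $+$ | Column $-$ |
|---|---|---|---|
| Row $0$ | $(0,\infty)$ | $(\infty,0)$ | $(0,\infty)$ |
| Row $i\in\{1,\dots,n\}$ | $(\infty,q_iq'_j)$ if $j\le i$; $(0,q_iq'_j)$ if $j>i$ | $(\infty,0)$ | $(0,\infty)$ |
| Row $*$ | $(\infty,\infty)$ | $(\infty,F)$ | $(F,\infty)$ |

Call the cells $(*,1),\dots,(*,n)$ *forbidden* and all other cells *allowed*. By (5), the allowed cells have limiting Bayes error at most $n+2F$.

Put $y(i)=\mathbf 1\{i=*\}$ and $z(j)=\mathbf 1\{j\in\{+,-\}\}$. A cell is forbidden exactly when $(y,z)=(1,0)$. Put $\varepsilon=\lambda^{-2n-3}$. Every entry of the table satisfies $\varepsilon T_c\to0$ and $T_c/\varepsilon\to\infty$.

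**A reference score.** Define $g_0(i,j)=u^0_i-v^0_j$ by
$$u^0_i=2\lceil i/b\rceil,\quad u^0_*=F,\qquad v^0_j=2\lceil j/b\rceil-1,\quad v^0_+=-1,\quad v^0_-=2F+1 .$$
Then $|g_0|\le2F+1$. On allowed cells, $g_0\ge1$ wherever $T_1\to\infty$, and $g_0\le-1$ wherever $T_2\to\infty$.

For $1\le i,j\le n$, the number $(1+g_0)_+/2$ counts the rectangles $\{i>(l-1)b,\ j\le lb\}$, $l=1,\dots,F$, that contain $(i,j)$. Each of them has class 2 weight $\rho^{b-1}\le F$. By (6),
$$\sum_{1\le i,j\le n}q_iq'_j\,\phi(-g_0(i,j))\le\Phi\,\frac{2F^2}{2F+3}\le F\Phi. \tag{7}$$

In all cases, $\mathcal B_0$ will have $s_1-s_2=g_0$ on the configurations that carry the allowed cells, and $s_c=s_2-1$ for $c\ge3$. The extra classes then leave the losses of classes 1 and 2 unchanged. Apart from those in (7), the pairs with positive loss will have total limit weight at most $4F$, and those of positive limit weight will have margin at least $-2F-2$. This gives (P2).

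**A condition that implies (P3).** In Cases 1–3 we verify the following.

**(Q)** For every network there is an additive function $g=u_i-v_j$ with this property. For each allowed cell $(i,j)$ and each $c\in\{1,2\}$, some pair $(c,\mathbf x)$ with $(x_1,x_2)=(i,j)$ has limit weight between $\eta\lim T_c(i,j)$ and $\lim T_c(i,j)$. Its margin is at most $g(i,j)$ if $c=1$, and at most $-g(i,j)$ if $c=2$.

Assume (Q), and let all hard pairs have margin at least $1/2$. The cell $(0,1)$ and the cells with $j\le i$ give (i). The cells $(i,i+1)$ give (ii), since $q_iq'_{i+1}=\rho(1-1/\rho)^2\ge\rho/4$.

The cells $(0,+)$ and $(n,-)$ give $v_+\le u_0$ and $v_-\ge u_n$. Hence
$$-g(*,+)+g(*,-)=v_+-v_-\le-(u_n-u_0).$$
The two terms on the left bound the margins of a class 2 pair over $(*,+)$ and a class 1 pair over $(*,-)$. Both pairs have limit weight in $[\eta F,F]$. This proves (iii).

### D.3 Embedding the Table

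To *freeze* a feature, give it the states $\{0,1\}$ and multiply the weights by $\varepsilon^3$ when it equals 1. In each case below, all such configurations have limit weight zero. We evaluate scores with the frozen features set to 0.

**Case 1: $\mathcal G$ has an immorality.** Fix a topological order. Let $X_3$ be the first feature that has two nonadjacent parents, and call these parents $X_1,X_2$. Freeze the other features that precede $X_3$. Make all later features binary, independent and uniform.

Give $X_3$ the states $\{1,2\}$. For $c\in\{1,2\}$, multiply $T_c$ by the following conditional probability of $X_3$. On allowed cells it is uniform. On forbidden cells, $X_3=c$ has probability $1-\varepsilon$. Give all pairs with $c\ge3$ the weight $\varepsilon$. The normalized weights are represented by $\mathcal G$. Forbidden cells contribute no limiting Bayes error, so (P1) holds.

Given a network, let $g$ be $\gamma^{-1}$ times its log-odds of class 1 against class 2, given only the features that precede $X_3$. By the choice of $X_3$, no conditional probability of these features involves both $X_1$ and $X_2$. So $g$ is additive. The conditional distributions of the remaining features sum to one under both classes. Hence some completion has $s_1-s_2\le g$, and some completion has $s_1-s_2\ge g$. Over an allowed cell, each completion carries at least the fraction $\eta$ of the weight. This proves (Q).

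For $\mathcal B_0$, realize $g_0$ by an NB model on $(C,X_1,X_2)$. Make all other conditional probabilities uniform, with one exception: on forbidden cells, $X_3=c$ is $e^{\gamma(2F+2)}$ times as likely as the other state. Classes $c\ge3$ copy class 2, with the prior multiplied by $e^{-\gamma}$. On forbidden cells we then have $s_1-s_2=g_0\pm(2F+2)$, with the sign favoring class $x_3$. So all hard pairs have margin at least 1, and (P2) follows.

In the remaining cases $\mathcal G$ has no immorality, and we freeze all features that are not named. Fact 1 shows that the stated weights and reference scores can be realized.

**Case 2: $k=2$, and $X_1,X_2,X_3$ are pairwise nonadjacent.** Let $X_3$ take values in $\{0,1\}$, and put $\delta=z(x_2)-y(x_1)-x_3$. Give class 1 the weights $T_1\varepsilon^{-\delta}$ and class 2 the weights $T_2\varepsilon^{\delta}$. Both are products of functions of single features.

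Each allowed cell has exactly one value of $x_3$ with $\delta=0$, and forbidden cells have none. The limit weights are $(\infty,0)$ where $\delta>0$, and $(0,\infty)$ where $\delta<0$. This gives (P1). The score $s_1-s_2=g_0+(2F+2)\delta$ gives (P2).

For any network, $s_1-s_2$ is a sum of functions of $x_1$, $x_2$ and $x_3$, and the last of these is affine. Substituting $x_3=z(x_2)-y(x_1)$ yields an additive function, which proves (Q).

**Case 3: $k=2$, and $X_1,X_3,X_4,X_2$ induce a path in this order.** Let $X_3$ and $X_4$ take values in $\{0,1\}$. Multiply $T_c$ by $\varepsilon$ once for each of the following events that occurs:
$$x_3\ne y(x_1),\qquad(x_3,x_4)=(1,0),\qquad x_4\ne z(x_2).$$
In the limit, exactly one copy of each allowed cell remains, and all other weights vanish. Thus (P1) holds, and $s_1-s_2=g_0$ gives (P2).

For any network, $s_1-s_2=f_1(x_1,x_3)+f_2(x_3,x_4)+f_3(x_4,x_2)$. On the three points $(0,0),(0,1),(1,1)$, the function $f_2$ agrees with an affine function. Substituting $x_3=y(x_1)$ and $x_4=z(x_2)$ proves (Q).

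**Case 4: $k\ge3$, and $X_1,X_2$ are nonadjacent.** Delete the row $*$, and give classes 1 and 2 the weights $T_1$ and $T_2$. For class 3, use the row factor 1 on rows $0$ and $n$, the column factor $F$ on columns $+$ and $-$, and the factor $1/\lambda$ on every other row and column. Give all pairs with $c\ge4$ the weight $\varepsilon$.

In the limit, class 3 has weight $F$ in four cells and vanishes elsewhere. This gives (P1). Under the reference scores, its margins are $-1-(g_0)_+\ge-2F-2$, which gives (P2).

For any network, $s_1-s_2=u_i-v_j$ is additive, and (i) and (ii) follow as in Section D.2. To prove (iii), put $\Delta_c=s_c(n,j)-s_c(0,j)$, which does not depend on $j$. Class 1 is hard at $(0,+)$, so class 3 has margin at most $\Delta_3-\Delta_1$ at $(n,+)$. Class 2 is hard at $(n,-)$, so class 3 has margin at most $\Delta_2-\Delta_3$ at $(0,-)$. These two bounds sum to $\Delta_2-\Delta_1=-(u_n-u_0)$, which proves (iii).

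By Lemma 3, the four cases cover all graphs and class counts in the theorem. □

## References

Awasthi, P., Mao, A., Mohri, M., and Zhong, Y. (2022). $\mathscr H$-consistency estimation error of surrogate loss minimizers. arXiv:2205.08017.

Bartlett, P. L., Jordan, M. I., and McAuliffe, J. D. (2006). Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, 101(473):138–156.

Ben-David, S., Loker, D., Srebro, N., and Sridharan, K. (2012). Minimizing the misclassification error rate using a surrogate convex loss. In *International Conference on Machine Learning*.

Blum, A. and Mitchell, T. (1998). Combining labeled and unlabeled data with co-training. In *Conference on Computational Learning Theory*.

Chrobak, M., Kenyon, C., Noga, J., and Young, N. E. (2008). Incremental medians via online bidding. *Algorithmica*, 50(4):455–478.

Crammer, K. and Singer, Y. (2001). On the algorithmic implementation of multiclass kernel-based vector machines. *Journal of Machine Learning Research*, 2:265–292.

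Cwikel, M. (1984). $K$-divisibility of the $K$-functional and Calderón couples. *Arkiv för Matematik*, 22:39–62.

Diakonikolas, I., Kontonis, V., Tzamos, C., and Zarifis, N. (2020). Non-convex SGD learns halfspaces with adversarial label noise. In *Advances in Neural Information Processing Systems*.

Frank, A. (1982). An algorithm for submodular functions on graphs. *Annals of Discrete Mathematics*, 16:97–120.

Frei, S., Cao, Y., and Gu, Q. (2021). Agnostic learning of halfspaces with gradient descent via soft margins. In *International Conference on Machine Learning*.

Friedman, N., Geiger, D., and Goldszmidt, M. (1997). Bayesian network classifiers. *Machine Learning*, 29:131–163.

Guo, Y., Wilkinson, D., and Schuurmans, D. (2005). Maximum margin Bayesian networks. In *Conference on Uncertainty in Artificial Intelligence*, pages 233–242.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.

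Liu, Y. (2007). Fisher consistency of multicategory support vector machines. In *International Conference on Artificial Intelligence and Statistics*.

Long, P. M. and Servedio, R. A. (2010). Random classification noise defeats all convex potential boosters. *Machine Learning*, 78(3):287–304.

Pernkopf, F., Wohlmayr, M., and Tschiatschek, S. (2012). Maximum margin Bayesian network classifiers. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 34(3):521–531.

Tschiatschek, S. and Pernkopf, F. (2013). On the asymptotic optimality of maximum margin Bayesian networks. In *International Conference on Artificial Intelligence and Statistics*, PMLR 31:590–598.

Wettig, H., Grünwald, P., Roos, T., Myllymäki, P., and Tirri, H. (2003). When discriminative learning of Bayesian network parameters is easy. In *International Joint Conference on Artificial Intelligence*, pages 491–496.

Zhang, T. (2004). Statistical behavior and consistency of classification methods based on convex risk minimization. *Annals of Statistics*, 32(1):56–85.
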